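# Programming an Ising Machine with Its Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an Ising machine is read through the signs of its spin averages, the function it computes depends on the temperature. This paper asks how many functions one Hamiltonian can compute in this way, and whether they can be prescribed. We show that any $M=2^m$ functions sharing a Boolean circuit of size $s$ run on a single Hamiltonian with $O(s+m\,3^{\log^*m})$ free spins, with the inverse temperature $\beta\in[1,2]$ selecting the function. With $N$ free spins, the best signal that can be guaranteed is $\exp(-\Theta(1+\min\{M,M^2/N\}))$. It follows that a spin average in an $N$-spin system can change sign $2^{N^{1-o(1)}}$ times, and that a periodic Ising model with $N$ spins per cell can have that many first-order transitions.

## 1 Introduction

An Ising machine is normally programmed through its couplings. If answers are read from ground states, temperature affects only their reliability. Moore [1] proposed reading the signs of spin averages instead, which gives temperature a second role. His Model B multiplies two-bit integers near $\beta=1$, but on cooling it settles on a different truth table. One Hamiltonian thus computes several functions.

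In [1] the additional functions are errors. Here we ask whether they can be chosen: *can a machine with fixed couplings be programmed by its thermostat alone, and how many programs can it hold?*

Two elementary estimates are very far apart. A sample of $N$ independent spins distinguishes about $\sqrt N$ values of $\beta$ in $[1,2]$, which suggests that temperature carries only $O(\log N)$ bits of program. Descartes' rule of signs allows a spin average to change sign almost $2^N$ times, which would be $N$ bits. The second figure looks implausible, since the Hamiltonian has only $O(N^2)$ coefficients. We show that it is nearly attained, and that the two figures are the ends of a single trade-off with signal strength.

### 1.1 Main Results

Theorem 4.1 constructs one Hamiltonian that runs $M=2^m$ prescribed functions in $M$ successive temperature windows. Apart from the circuit for the functions, it needs $O(m\,3^{\log^*m})$ spins. Here $\log^*m$ is the number of applications of $\log_2$ needed to bring $m$ to at most 1. Given a budget of $N$ spins above this minimum, every output average has the correct sign and has modulus at least
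$$\exp\big(-O(1+\min\{M,M^2/N\})\big).$$

Theorem 5.1 is the converse. If some output bit alternates from one program to the next, then at least $m$ spins are necessary, and the exponent above is optimal up to a constant factor for every $N$.

Section 6 gives three consequences.

- One Hamiltonian with $O(2^n3^{\log^*n})$ free spins computes all $2^{2^n}$ Boolean functions of $n$ inputs. At least $2^n-n$ free spins are necessary.
- The largest number of sign changes of a spin average in an $N$-spin system lies between $2^{\Omega(N/3^{\log^*N})}$ and $2^N$.
- A periodic Ising model with $N$ spins per cell can have $2^{\Omega(N/3^{\log^*N})}$ first-order transitions in $\beta\in[1,2]$.

### 1.2 Other Work

Repeated reversals with temperature are familiar from reentrant magnets. Kitatani, Miyashita and Suzuki [2] obtain reentrance from decorated bonds with temperature-dependent effective couplings. Zarubin and Kassan-Ogly [3] find up to five transitions on a decorated square lattice. Fernández and Slawny [4] construct ferromagnets with many transitions, and Žukovič [5] proposes XY models whose number of transitions is linear in the number of interaction terms. Kucherenko, Quas and Wolf [6] place transitions at prescribed temperatures using potentials of infinite range. Sensitivity to temperature is also central to spin glass chaos [7]. We know of no earlier construction in which the number of reversals is superpolynomial in the number of spins.

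Temperature has served as an input in other models of computation. Kao and Schweller [8] program tile assembly with a sequence of temperatures. Lipka-Bartosik, Perarnau-Llobet and Brunner [9] encode input bits in the temperatures of separate baths. We use one bath, at equilibrium.

Analytically, the closest work concerns real zeros of polynomials with bounded coefficients, by Borwein, Erdélyi and Kós [10] and by Jacob and Nazarov [11]. The latter construct $\pm1$ polynomials with $M$ real zeros in time polynomial in $M$. We need an exponential sum generated by roughly $\log M$ spins, and our construction is different. Counting zeros with Jensen's formula, as we do in Section 5, is standard in that literature. Polyanskiy and Wu [12] apply it to Laplace transforms.

Enforcing logic by energy penalties is also standard [13]. Hayakawa [14] uses it to study the sign of a correlation at one fixed temperature. Our multiplier adapts the classical idea of multiplying by residues [15].

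## 2 Temperature as a Program

### 2.1 What Does a Hamiltonian Compute?

Let $\Sigma=\{\pm1\}$. An *Ising circuit* has $n$ pinned input spins $x$, another $N$ *free* spins $\sigma$, and a real Hamiltonian $H(x,\sigma)$ of degree at most two. Some free spins $Y_1,\dots,Y_r$ are outputs. We write $\langle\,\cdot\mid x\rangle_\beta$ for the average over $\sigma$ with weight $e^{-\beta H(x,\sigma)}$.

**Definition 2.1 (Confidence).** The pair $(H,\beta)$ *implements* $f:\Sigma^n\to\Sigma^r$ *with confidence* $\eta>0$ if
$$f(x)_i\,\langle Y_i\mid x\rangle_\beta\ge\eta\qquad\text{for all }x\text{ and }i.$$

This is the high-temperature notion of solution in [1], where the best $\eta$ is called the worst case correctness.

**Definition 2.2 (Family).** Let $M=2^m$ with $m\ge1$. A family $f_0,\dots,f_{M-1}:\Sigma^n\to\Sigma^r$ has *size* $s$ if the map $(x,p)\mapsto f_p(x)$, with $p$ in binary, is computed by a circuit of $s$ two-input gates. Each output counts as a gate.

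All implied constants below are absolute.

### 2.2 Arithmetic with Spins

We identify spins affinely with bits. A *register* is a block of bits read as a binary integer. It is nonnegative unless we specify a shifted range.

**Definition 2.3 (Encoded System).** An *encoded system* has input bits, *primary* bits and *dependent* bits. It comes with a quadratic energy $E$ and a finite list of linear equations with integer coefficients. For each setting of the input and primary bits, the equations must have exactly one solution in the dependent bits. Averages are taken over the primary bits with weight $e^{-\beta E}$. The *cost* is the number of primary and dependent bits.

**Proposition 2.4.** For every encoded system and every $\epsilon>0$, there is an Ising circuit on the same bits whose spin averages agree with it to within $\epsilon$, for all inputs and all $\beta\in[1,2]$.

*Proof.* Add to $E$ the sum of the squared residuals of the equations, multiplied by $\lambda$. Solutions keep their weights. Every other state has its weight multiplied by at most $e^{-\lambda}$. There are finitely many states, so the averages converge uniformly as $\lambda\to\infty$. ∎

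For bits $b,b'$, the equation $b+b'=2c+e$ determines two dependent bits $c,e$, with $c=bb'$. Every two-input gate is an integer affine function of $b$, $b'$ and $bb'$. A Boolean circuit of size $s$ therefore costs $O(s)$.

## 3 Correspondence Between Temperatures and Phases

This section explains the construction informally. The proofs are in Section 4.

Suppose that the machine holds a random program number $q$ and outputs $f_q(x)$. To select one program by making it the most probable, the machine would have to measure its temperature accurately, which takes many spins. We multiply the output by a fluctuating sign instead, and arrange for the unwanted programs to cancel.

Imagine that we could attach complex phases to states. For two variables with energy $\pi(y^2+y'^2)$, a quadratic phase gives
$$\iint e^{-\pi\beta(y^2+y'^2)}e^{\pi i(y^2-y'^2)+2\pi i(\xi y+\xi'y')}\,dy\,dy'
=\frac{1}{\sqrt{\beta^2+1}}\exp\Big(-\pi\frac{\beta(\xi^2+\xi'^2)+i(\xi^2-\xi'^2)}{\beta^2+1}\Big).$$
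Take $\xi^2=4(M+l)$ and $\xi'^2=4(M-l)$. The result has the form $A(\beta)e^{2\pi il\varphi(\beta)}$, with an amplitude $A$ that does not depend on $l$. Multiplying by $e^{-2\pi ilq/M}$ and averaging over $l$ then suppresses every $q$ except those near $M\varphi(\beta)$.

An output spin supplies only a sign, so the phases must be simulated. Consider an integer $u$ in a wide quadratic well centred at $2t$. The average of its parity $(-1)^u$ is proportional to $\cos2\pi t$, up to an extremely small error.

These Gaussian identities survive discretization: grids with polynomially many points in $M$ give errors exponentially small in $M$. We therefore need only a bounded number of $O(m)$-bit registers and a bounded number of multiplications.

## 4 Families of Boolean Circuits are Single Ising Circuits

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $f_0,\dots,f_{M-1}$ be a family of size $s$, with $M=2^m$, and let
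$$N\ge C\big(s+m\,3^{\log^*m}\big).$$
Then there are an Ising circuit $H$ with at most $N$ free spins and disjoint intervals $I_0<\dots<I_{M-1}$ in $[1,2]$, each of length at least $1/(20M)$, such that for every $p$ and every $\beta\in I_p$, the pair $(H,\beta)$ implements $f_p$ with confidence
$$\exp\big(-C(1+\min\{M,M^2/N\})\big).$$

The circuit has three parts. A *dial* turns temperature into phase, a *selector* proposes a program number, and a parity turns phase into sign. We give one dial for small spin budgets and another for large ones.

### 4.1 Technical Lemmas

**Lemma 4.2 (Multiplication).** A register holding the product of two $b$-bit registers can be adjoined to an encoded system using $O(b\,3^{\log^*b})$ dependent bits.

*Proof.* Shifts contribute only affine terms, so assume that the factors satisfy $0\le u,v<2^b$. Let $\mu(b)$ be the least number of dependent bits needed, including the $2b$ bits of the product $w$. It is finite, since multiplication has a Boolean circuit.

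Let $b$ be large, and let $P_1<\dots<P_k$ be the shortest initial run of primes whose product is at least $2^{2b}$. Chebyshev's estimates give $P_k=O(b)$ and $k=O(b/\log b)$. With $b_i=\lceil\log_2P_i\rceil$, we have
$$b_i\le\log_2b+O(1),\qquad \sum_ib_i\le2b+\log_2P_k+k\le3b.$$

For each $i$ and each $y\in\{u,v,w\}$, with binary digits $y_t$, impose
$$\sum_t(2^t\bmod P_i)\,y_t=P_i\,c+y^{(i)},\qquad y^{(i)}+y'=P_i-1.$$
Here $y^{(i)}$ and $y'$ are new $b_i$-bit registers, and $c$ is a new register of $O(\log b)$ bits. These equations have a unique solution, in which $y^{(i)}=y\bmod P_i$. Adjoin the product $u^{(i)}v^{(i)}$ recursively and impose
$$u^{(i)}v^{(i)}=P_i\,c'+w^{(i)},$$
where $c'$ is a new $b_i$-bit register.

The whole system is solvable exactly when $w\equiv uv$ modulo every $P_i$. Both numbers lie in $[0,2^{2b})$, so this means $w=uv$, and the solution is then unique. Hence
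$$\mu(b)\le O(b)+\sum_i\mu(b_i).$$

Put $\kappa(t)=\max_{1\le b\le t}\mu(b)/b$. For some constant $C_1\ge1$ and all $t\ge1$, we obtain $\kappa(t)\le C_1+3\kappa(\log_2t+C_1)$. Choose a constant $C_2\ge C_1+\log_2(1+C_2)$. Then
$$\kappa(t+C_2)\le C_1+3\kappa(\log_2t+C_2)\qquad(t\ge1).$$
Iterating $\log^*b$ times proves the lemma. ∎

**Lemma 4.3 (A Parity Computes a Cosine).** Let $v\ge1$, $\beta\in[1,2]$ and $t\in\mathbb R$. Let $U\subset\mathbb Z$ contain every integer within distance $2v$ of $2t$. Put $G=2\sqrt{v/\beta}\,e^{-\pi v/(4\beta)}$. Then
$$\Big|\frac1G\sum_{u\in U}(-1)^ue^{-\pi\beta(u-2t)^2/v}-\cos2\pi t\Big|\le3e^{-v},
\qquad \frac1G\sum_{u\in U}e^{-\pi\beta(u-2t)^2/v}\le2e^v.$$

*Proof.* Poisson summation gives
$$\frac1G\sum_{u\in\mathbb Z}(-1)^ue^{-\pi\beta(u-2t)^2/v}=\sum_{\nu\ge0}e^{-\pi v\nu(\nu+1)/\beta}\cos\big(2\pi(2\nu+1)t\big).$$
The terms with $\nu\ge1$ total at most $\sum_{\nu\ge1}e^{-\pi v\nu}\le2e^{-v}$ in modulus. A term with $u\notin U$ has modulus at most $e^{-2\pi|u-2t|}$, so these terms total at most $3e^{-4\pi v}$. Since $G\ge e^{-v}$, the first inequality follows.

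The sum of a Gaussian over $\mathbb Z$ is at most its maximum plus its integral. The second inequality therefore follows from $1+\sqrt{v/\beta}\le3\sqrt{v/\beta}\le2e^vG$. ∎

**Definition 4.4 (Dial).** A *dial of amplitude* $a\in[e^{-20M},1]$ is an encoded system whose inputs are two registers $l_1,l_2\in\{0,\dots,M-1\}$ and whose energy depends only on its primary bits. It carries a real affine function $\tau$ of its bits, with $|\tau|\le M^{30}$ on solutions of its equations. Writing $l=l_1-l_2$, we require
$$\Big|\langle e^{2\pi i\tau}\mid l_1,l_2\rangle_\beta-A(\beta)e^{2\pi il\varphi(\beta)}\Big|\le\frac{A(\beta)}{10M}\qquad(1\le\beta\le2).\tag{1}$$
Here $A$ and $\varphi$ are independent of the inputs, $A\ge a$, and $\varphi$ is smooth with
$$\varphi(1)=0,\qquad\varphi(2)\ge1,\qquad0<\varphi'\le5.$$

The *windows* of a dial are
$$I_p=\varphi^{-1}\Big(\Big[\frac pM,\frac pM+\frac1{4M}\Big]\Big),\qquad0\le p<M.$$
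They are disjoint and ordered, and each has length at least $1/(20M)$.

**Lemma 4.5 (Small Dial).** There is a dial of amplitude $e^{-14M}$ and cost $O(m\,3^{\log^*m})$.

*Proof.* Let $W=2^{12}M^2$. The primary bits form two registers $j,k\in[-W^2,W^2)$. Put $b_l=\lfloor2W\sqrt{M+l}\rfloor$, and define
$$E=\frac{\pi(j^2+k^2)}{W^2},\qquad\tau=\frac{\frac12(j^2-k^2)+b_lj+b_{-l}k}{W^2}.$$
The register $b_l$ is determined by the equations
$$b_l^2+e=4W^2(M+l),\qquad e+e'=2b_l$$
in nonnegative registers, and likewise for $b_{-l}$. Six multiplications of $O(m)$-bit registers thus make the equations linear and $\tau$ affine. Lemma 4.2 gives the stated cost. Also $|\tau|\le2W^2\le M^{30}$.

Put $\xi_l=b_l/W$ and
$$S(z,\xi)=\sum_{-W^2\le j<W^2}e^{-\pi zj^2/W^2+2\pi i\xi j/W}.$$
Then
$$\langle e^{2\pi i\tau}\mid l_1,l_2\rangle_\beta=\frac{S(\beta-i,\xi_l)\,S(\beta+i,\xi_{-l})}{S(\beta,0)^2}.\tag{2}$$

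Let $z=\beta\pm i$, so that $\operatorname{Re}(1/z)\in[2/5,1/2]$ and $\sqrt2\le|z|\le\sqrt5$. By Poisson summation, the sum defining $S(z,\xi_l)$, extended over all of $\mathbb Z$, equals
$$Wz^{-1/2}\sum_{\nu\in\mathbb Z}e^{-\pi(\xi_l-\nu W)^2/z},$$
with the principal square root. We have $0\le\xi_l\le\sqrt{8M}\le W/2$. The summand with $\nu=0$ therefore has modulus at least $e^{-4\pi M}$, and the others total at most
$$\sum_{\nu\ne0}e^{-\pi\nu^2W^2/10}\le3e^{-\pi W^2/10}.$$
Extending the range of $j$ changed $S$ by at most $3e^{-\pi W^2}$, and $|Wz^{-1/2}|\ge1$. Thus $S(z,\xi_l)$ equals $Wz^{-1/2}e^{-\pi\xi_l^2/z}$ with relative error at most
$$6e^{4\pi M-\pi W^2/10}\le\frac1{100M}.$$

Next, $0\le4(M+l)-\xi_l^2\le6\sqrt M/W$. Replacing $\xi_l^2$ by $4(M+l)$ changes the exponent by at most $14\sqrt M/W\le1/(200M)$. This gives a second relative error of at most $1/(100M)$.

Apply both estimates to both factors in the numerator of (2). Since $(1+\frac1{100M})^4-1\le\frac1{10M}$, that numerator equals
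$$\frac{W^2}{\sqrt{\beta^2+1}}\exp\Big(-\frac{4\pi(M+l)}{\beta-i}-\frac{4\pi(M-l)}{\beta+i}\Big)
=\frac{W^2}{\sqrt{\beta^2+1}}\exp\Big(-\frac{8\pi(M\beta+il)}{\beta^2+1}\Big)$$
with relative error at most $1/(10M)$. This is (1), with
$$\varphi(\beta)=2-\frac4{\beta^2+1},\qquad A(\beta)=\frac{W^2e^{-8\pi M\beta/(\beta^2+1)}}{S(\beta,0)^2\sqrt{\beta^2+1}}.$$
We have $\varphi(1)=0$, $\varphi(2)=6/5$ and $0<\varphi'\le2$. Finally, $S(\beta,0)^2\le(1+W)^2\le2W^2$, so $A\ge e^{-4\pi M}/5\ge e^{-14M}$. ∎

The next two lemmas use independent bits whose energy equals their value. Such a bit equals 1 with probability $\rho(\beta)=1/(1+e^\beta)$. On $[1,2]$,
$$\tfrac1{10}\le-\rho'=\rho(1-\rho)\le\tfrac14.\tag{3}$$

**Lemma 4.6 (Large Dial).** For every integer $g\ge40$, there is a dial of amplitude $e^{-800M/g}$ and cost $O(gM)$.

*Proof.* Take $2M$ groups of $g$ primary bits. Let $K_j$ be the sum of group $j$, and let $E=\sum_jK_j$. Put
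$$\theta=40/g\le1,\qquad z(\beta)=1-\rho+\rho e^{-i\theta},\qquad\psi(\beta)=\arg z(\beta).$$
Let $c_j=1$ for $j\le M+l$ and $c_j=0$ otherwise. Define
$$\tau=-\frac\theta{2\pi}\sum_{j=1}^{2M}(2c_j-1)K_j-\frac{gl\,\psi(1)}\pi.$$
The bits $c_j$ are determined by $\sum_jc_j=M+l$ and $c_j-c_{j+1}=d_j$, where the $d_j$ are dependent bits. One AND gate per primary bit makes $\tau$ affine, so the cost is $O(gM)$. Since $|\psi|\le\theta$, we have $|\tau|\le26M\le M^{30}$.

Independence gives the exact formula
$$\langle e^{2\pi i\tau}\mid l_1,l_2\rangle_\beta=z^{g(M+l)}\,\bar z^{\,g(M-l)}e^{-2igl\psi(1)}=|z|^{2gM}e^{2\pi il\varphi(\beta)},$$
where $\varphi(\beta)=g(\psi(\beta)-\psi(1))/\pi$. Direct calculation shows that
$$|z|^2=1-2\rho(1-\rho)(1-\cos\theta)\in\big[1-\tfrac{\theta^2}4,\,1\big],\qquad
\varphi'=\frac{g\rho(1-\rho)\sin\theta}{\pi|z|^2}.$$
By (3) and $0.84\,\theta\le\sin\theta\le\theta$, we get $1\le\varphi'\le5$, and hence $\varphi(2)\ge1$. Finally,
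$$A=|z|^{2gM}\ge(1-\theta^2/4)^{gM}\ge e^{-gM\theta^2/2}=e^{-800M/g}.\qquad∎$$

Proposing the program number uniformly at random would lose a power of $M$ in confidence. That loss matters when $N$ is near $M^2$ or larger. A rough temperature measurement removes it.

**Lemma 4.7 (Selector).** Fix a dial and an integer $B\ge1$. There are a number $R$ with $1\le R\le M$ and $R=O(1+M/\sqrt B)$, and an encoded system of cost $O(B+m)$ with no inputs, containing a register $q\in\{0,\dots,M-1\}$ whose distribution $w_q(\beta)$ satisfies
$$w_q(\beta)\le\frac1R\ \text{ for all }q\text{ and }\beta,\qquad w_p(\beta)\ge\frac{0.9}R\ \text{ for }\beta\in I_p.$$

*Proof.* Let $R$ be the least power of two that is at least $200M/\sqrt B+4$. If $R\ge M$, replace it by $M$ and let $q$ be a primary register with zero energy.

Otherwise, take $B$ primary bits whose energy is their sum $K$. Let $\hat\beta\in[1,2]$ minimize $|\rho(\hat\beta)-K/B|$, and put $\hat q=\lfloor M\varphi(\hat\beta)\rfloor$. Take a primary register $o\in[-R/2,R/2)$ with zero energy, and set $q=(\hat q+o)\bmod M$.

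To encode this, introduce bits $e_0,\dots,e_B$ with $\sum_je_j=1$ and $\sum_jje_j=K$. Every function of $K$, including $\hat q$, is linear in these bits. Then impose $\hat q+o=q+Mc$, with a register $c\in[-1,7)$.

Given $K$, the register $q$ is uniform on $R$ distinct values, so $w_q\le1/R$. By Chebyshev's inequality, $|K/B-\rho(\beta)|\le2/\sqrt B$ with probability at least $15/16$. On that event, (3) gives $|\hat\beta-\beta|\le20/\sqrt B$. If $\beta\in I_p$, it follows that
$$|\hat q-p|\le100M/\sqrt B+1\le R/2-1,$$
so $p$ is one of the $R$ values. ∎

### 4.2 Proof of Theorem 4.1

*The system.* Take a dial of amplitude $a$ and a selector for it, on disjoint bits. Make $l_1$ and $l_2$ primary registers. Adjoin the product $lq$ by Lemma 4.2, and put
$$t=\tau-\frac{lq}M,\qquad v=\log\frac{30R}a.$$
Add a primary register $u$ whose range contains every integer within $2v$ of every possible value of $2t$. Since $|t|\le M^{30}+M$ and $1\le v=O(M)$, it needs $O(m)$ bits. The total energy is
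$$E=E_{\rm dial}+E_{\rm selector}+\frac\pi v(u-2t)^2.$$
It is quadratic because $t$ is affine in the bits. Using $O(s)$ dependent bits, define the outputs by
$$Y_i=(-1)^u\,f_q(x)_i.$$
The cost beyond the dial and selector is $O(s+m\,3^{\log^*m})$.

*The output averages.* Let $\mathbb E$ denote expectation when $l_1,l_2$ are uniform and the primary bits of the dial and selector follow their own Boltzmann distributions, all independently. Summing over $u$ first gives the exact identity
$$\langle Y_i\mid x\rangle_\beta=
\frac{\mathbb E\big[f_q(x)_i\,G^{-1}\sum_u(-1)^ue^{-\pi\beta(u-2t)^2/v}\big]}
{\mathbb E\big[G^{-1}\sum_ue^{-\pi\beta(u-2t)^2/v}\big]}.\tag{4}$$
By Lemma 4.3, the denominator lies in $(0,60R/a]$, and the numerator is within $a/(10R)$ of $\mathbb E[f_q(x)_i\cos2\pi t]$.

Introduce the normalized Fejér kernel
$$F(\alpha)=\frac1{M^2}\sum_{l_1,l_2}e^{2\pi i(l_1-l_2)\alpha}=\Big(\frac{\sin\pi M\alpha}{M\sin\pi\alpha}\Big)^2.$$
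It is nonnegative. Orthogonality of characters gives $\sum_{q=0}^{M-1}F(\alpha-q/M)=1$. For $|\alpha|\le1/(4M)$, we have $F(\alpha)\ge8/\pi^2>0.8$.

Average first over the dial, using (1), and then over $l_1$, $l_2$ and $q$. Since $R\le M$ and $a\le A$, the numerator of (4) is within $0.2A/R$ of
$$A\sum_qw_q\,f_q(x)_i\,F\big(\varphi(\beta)-q/M\big).$$

Now let $\beta\in I_p$. The term $q=p$ has sign $f_p(x)_i$ and modulus at least $0.72A/R$. The remaining terms total at most $0.2A/R$ in modulus. Thus $f_p(x)_i$ times the numerator is at least $0.3a/R$, and
$$f_p(x)_i\,\langle Y_i\mid x\rangle_\beta\ge\frac{a^2}{200R^2}.$$
Proposition 2.4 gives an Ising circuit with confidence $a^2/(400R^2)$ in every window.

*The parameters.* Let $C_0$ dominate the constants in all the cost bounds. Put $B=\lfloor N/(4C_0)\rfloor$ and $g=\lfloor B/M\rfloor$.

- If $g\ge40$, use the large dial. Then $N\ge M$ and $\log(1/a)=O(M^2/N)$.
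- If $g<40$, use the small dial. Then $N=O(M)$ and $\log(1/a)=14M$.

In both cases $\log(1/a)=O(\min\{M,M^2/N\})$. The two bounds on $R$ give $\log R=O(1+\min\{M,M^2/N\})$. The total cost is at most $3C_0(s+m\,3^{\log^*m})+2C_0B$, which is at most $N$ once $C\ge6C_0$. Enlarging $C$ gives the stated confidence. ∎

## 5 Frequent Reversals are Faint Reversals

We now fix the input and one output spin $Y$. What remains is an arbitrary Ising system on $N$ spins. In this section $M$ need not be a power of two.

**Theorem 5.1.** Suppose that $\langle Y\rangle_\beta$ alternates in sign at $0<\beta_0<\dots<\beta_{M-1}$ and has modulus at least $\eta>0$ at each of these points. Put $L=\log_2(2/\eta)\ge1$.

1. We have $M\le2^N$.
2. If every $\beta_p$ lies in $[1,2]$, then $M\le4L+7\sqrt{NL}$. In particular,
$$L\ge\min\Big\{\frac M8,\ \frac{M^2}{196N}\Big\}.$$
3. With no restriction on the temperatures, $M=O\big(N^2\log(2N)\,(N+L)\big)$.

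*Proof.* Shift the energies $E(\sigma)$ so that their minimum is zero, and put
$$D(z)=\sum_\sigma Y(\sigma)e^{-zE(\sigma)},\qquad Z(\beta)=\sum_\sigma e^{-\beta E(\sigma)}.$$
Then $\langle Y\rangle_\beta=D(\beta)/Z(\beta)$.

(1) By Rolle's theorem and induction, a nonzero real exponential sum with $k$ distinct exponents has at most $k-1$ real zeros. Here $k\le2^N$, and $D$ has at least $M-1$ zeros.

(2) The function $\Phi=\log Z$ is convex and nonincreasing. On $[0,\infty)$ it takes values in $[0,N\log2]$, so $|\Phi'(1/2)|\le2N\log2$. Also $\log|D(z)|\le\Phi(\operatorname{Re}z)$.

Partition $[1,2]$ into $k\ge4$ intervals of length $h=1/k$. Suppose that an interval $J$ contains $n_J\ge1$ of the points, and let $b$ be one of them. Then $D$ has at least $n_J-1$ zeros within distance $h$ of $b$. Jensen's formula on the disc of radius $2h$ about $b$, followed by convexity, gives
$$\begin{aligned}
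(n_J-1)\log2&\le\frac1{2\pi}\int_0^{2\pi}\Phi(b+2h\cos\alpha)\,d\alpha-\Phi(b)+\log\frac1\eta\\
&\le\frac{\Phi(b+2h)+\Phi(b-2h)}2-\Phi(b)+\log\frac1\eta\\
&\le h\int_{b-2h}^{b+2h}\Phi''+\log\frac1\eta.
\end{aligned}$$
As $J$ varies, the intervals $[b-2h,b+2h]$ lie in $[1/2,\infty)$ and cover no point more than six times. Moreover $\int_{1/2}^\infty\Phi''\le2N\log2$. Summing over $J$ yields
$$M\le kL+12N/k.$$
Take $k=\max\{4,\lceil\sqrt{12N/L}\rceil\}$.

(3) We first show that the positive energies meet only $O(N^2\log(2N))$ dyadic intervals $[2^j,2^{j+1})$. This is a form of a lemma of Goemans; see [16].

Each energy is a $\{0,\pm1\}$-combination of the $d=N(N+1)/2$ doubled coefficients of the Hamiltonian. Choose an energy from every other occupied dyadic interval, obtaining $T$ energies. Each exceeds twice the previous one, so their $2^T$ subset sums are distinct. These sums are integer combinations of the same $d$ numbers, with coefficients in $[-T,T]$. Hence $2^T\le(2T+1)^d$, and $T=O(d\log(2d))$.

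Put $\Lambda=N+L$, and let $E_p$ be the largest energy not exceeding $\Lambda/\beta_p$. The states of larger energy have total weight at most $2^Ne^{-\Lambda}\le\eta/2$ at $\beta_p$. On the other hand, $|D(\beta_p)|\ge\eta$, since $Z\ge1$.

Group the indices $p$ by the dyadic interval containing $E_p$, with a separate group for $E_p=0$. Since $E_p$ is monotone in $p$, each group consists of consecutive indices. In the zero group the ground states determine the sign of $D$, so that group has at most one member.

Consider the group belonging to $[2^j,2^{j+1})$. Let $\tilde D$ be the part of $D$ with energies below $2^{j+1}$. At the points of this group, $\tilde D$ alternates in sign and has modulus at least $\eta/2=2^{-L}$. These points lie in $(0,\Lambda2^{-j}]$. On the disc of radius $2\Lambda2^{-j}$ about any one of them, $|\tilde D|\le2^Ne^{4\Lambda}$. Jensen's formula bounds the size of the group by
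$$1+\Lambda+4\Lambda/\log2\le8\Lambda.$$
Summing over the groups completes the proof. ∎

Parts (1) and (2) apply to any family in which some output bit, on some input, alternates with $p$. For such families the term $m\,3^{\log^*m}$ in Theorem 4.1 is within a factor $O(3^{\log^*m})$ of the lower bound, and the confidence exponent has the optimal order.

## 6 Universal Machines and Many Phase Transitions

**Corollary 6.1 (Universal Hamiltonians).**

1. One Ising circuit with $O(2^n3^{\log^*n})$ free spins implements every function $\Sigma^n\to\Sigma$ at some $\beta\in[1,2]$. Any circuit with this property has at least $2^n-n$ free spins.
2. Fix a feed-forward architecture with sign activations, where $\operatorname{sgn}0=1$. Suppose that its weights and biases are integers of a common bit length, occupying $m$ bits in all. One Ising circuit with $O(m\,3^{\log^*m})$ free spins implements every such network at some $\beta\in[1,2]$.

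*Proof.* For (1), let $p$ be the truth table and apply Theorem 4.1 to a multiplexer, which has size $O(2^n)$. Conversely, each input's output average has at most $2^N-1$ zeros. At most $1+2^n(2^N-1)\le2^{n+N}$ functions are therefore implemented, so $n+N\ge2^n$.

For (2), let $p$ list the parameters. Binary trees of adders evaluate the network with $O(m)$ gates. ∎

**Corollary 6.2 (Number of Reversals).** There is a constant $c>0$ such that, for all large $N$, some $N$-spin Ising system has a spin average with at least $2^{cN/3^{\log^*N}}$ sign changes in $[1,2]$. No $N$-spin system has a spin average with $2^N$ sign changes.

*Proof.* Apply Theorem 4.1 to the constant functions $f_p=(-1)^p$, with $m$ the integer part of a small constant times $N/3^{\log^*N}$. Add uncoupled spins if necessary. The upper bound is Theorem 5.1(1). ∎

These reversals are faint, but a ferromagnet amplifies them. We use the following classical facts [17, 18]. Consider the nearest-neighbour Ising model on $\mathbb Z^2$ with weight $\exp(\beta\sum Y_vY_w+h\sum Y_v)$ and $\beta\ge1$. For $h\ne0$ its Gibbs state is unique. Its magnetization has the sign of $h$, and has modulus at least
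$$\big(1-\sinh^{-4}2\beta\big)^{1/8}>0.999.$$

**Corollary 6.3 (Thermodynamic Limit).** Take a single-output circuit from Theorem 4.1. Place a copy at each site of $\mathbb Z^2$, pin every copy to the same input $x$, and join neighbouring outputs by ferromagnetic bonds of strength 1. For $\beta\in I_p$, the infinite-volume average satisfies
$$f_p(x)\langle Y_v\rangle_\beta>0.999.$$
In particular, a periodic Ising model with $N$ spins per cell can have $2^{\Omega(N/3^{\log^*N})}$ points of $[1,2]$ at which the magnetization of its output spins jumps by more than $1.99$.

*Proof.* In any finite box, sum out all free spins except the outputs. This is the usual decoration transformation. It leaves the nearest-neighbour model with field
$$h(\beta)=\operatorname{artanh}\langle Y\mid x\rangle_\beta,$$
where the average is taken in one isolated copy. The first claim follows from the classical facts.

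For the system of Corollary 6.2, $h$ is analytic and not identically zero, so its zeros are isolated. At each sign change the magnetization jumps between values above $0.999$ and below $-0.999$. ∎

## 7 Practical Concerns: Topology, Precision and Readout

The Hamiltonians of Theorem 4.1 can be given the layered form used in [1]. Put the free spins $\sigma$ in a first hidden layer, copies $\sigma'$ in a second, and further copies of the outputs in a final layer. Replace each term $\sigma_i\sigma_j$ by $\sigma_i\sigma'_j$, and tie successive copies together with strong ferromagnetic bonds. As in Proposition 2.4, the averages converge to the original ones. The theorem therefore holds for the Ising systems associated with feed-forward networks having two hidden layers.

A large dynamic range is unavoidable. If all coefficients are integers of modulus at most $Q$, then for a fixed input there are $O(N(N+n)Q)$ distinct energies. The proof of Theorem 5.1(1) bounds the number of reversals by the same quantity.

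Readout is the main cost, since finding the sign of an average of size $\eta$ takes order $\eta^{-2}$ independent samples. Theorems 4.1 and 5.1 give the largest number of alternating programs that $N$ spins can hold in $[1,2]$:

| Confidence | Number of programs |
|---|---|
| a sufficiently small constant | $\Theta(\sqrt N)$ |
| $1/N$ | $\Theta(\sqrt{N\log N})$ |
| $2^{-N}$ | $\Theta(N)$ |
| $2^{-L}$, with $N\le L\le2^{cN/3^{\log^*N}}$ | $\Theta(L)$ |

By Theorem 5.1(3), superpolynomially many reversals require a confidence smaller than $2^{-N^k}$ for every fixed $k$, even if all temperatures are allowed. All our statements concern equilibrium. We make no claim about the time needed to reach it.

## 8 Conclusions

Under the readout of [1], temperature can hold an arbitrary $m$-bit program at a cost of almost linearly many spins. The accompanying loss of signal is determined up to a constant factor in the exponent.

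We have not removed the factor $3^{\log^*m}$, so it remains open whether pair interactions allow $2^{\Omega(N)}$ reversals. That factor comes only from Lemma 4.2. If interactions of up to four spins are allowed, the penalty $(w-uv)^2$ multiplies at linear cost, and the same proofs show that the maximum number of reversals is $2^{\Theta(N)}$.

It also remains open how many programs fit in a network with one hidden layer, the architecture of Moore's Model B.
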